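# Confidence Intervals for Distributed TD Learning over Directed Networks: Matching Communication Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Zhao and Liu show that multi-agent policy evaluation over a directed network can match the convergence rate of single-agent temporal difference (TD) learning. We determine how closely it can match the single-agent *confidence interval* for the value of a state. Let the agents share $T$ transitions, and let link $e$ of a fixed strongly connected network carry $c_eB+B^{7/8}$ bits. Write $c(S)$ for the sum of $c_e$ over the links leaving $S$. Let $\Gamma$ be the minimum of $\sum_i c(S_i)/(p\lfloor\log_2p\rfloor)$ over all families of $p\ge2$ disjoint nonempty sets of agents, and suppose $\Gamma>0$. If $B\to\infty$ and $B\le T$, every valid interval has worst-case expected width at least $1+(z^2-o(1))/(50\Gamma B)$ times that of the centralized known-variance interval, where $z$ is the normal quantile. This holds for all interactive protocols with a fixed transmission schedule. For $\ln^3T\le B\le T^{1/6}$, a protocol with shared randomness attains $1+C(1+z^2)/(\Gamma B)$ for large $T$, with $C$ universal. Both results cover i.i.d. and Markovian samples, over bounded, well-conditioned, uniformly mixing instances whose asymptotic standard deviation is at least $1/\ln T$.

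## I. Introduction

In cooperative multi-agent reinforcement learning (MARL), several agents act in one environment and each receives a private reward. Policy evaluation asks for the discounted value of their average reward. Before a policy is deployed, this estimate should come with an error bar.

Distributed TD learning with linear function approximation supplies the estimate. Doan et al. [2] give finite-time bounds for consensus-based TD(0), and Wang et al. [3] add gradient tracking. Lin et al. [4] treat directed networks by push-sum. Yang, Zhao and Liu [1] propose the Push-Pull method PP-DTD, which attains the single-agent rate $\mathcal O(T^{-1})$ while sending two vectors per link and sample. Liu and Olshevsky [5] show that one averaging phase at the end suffices for a point estimate. Confidence intervals are available for a single agent [6], and [1] names uncertainty quantification in the network setting as future work.

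The obstacle lies in the model of [1]. All rewards depend on the same states and joint action, so the agents' errors are correlated. The noise constant in [1] is a sum of local second moments. The single-agent error bar also involves covariances between agents, which no agent observes.

The closest earlier results concern correlations and norms. Hadar et al. [7] show that two parties need order $\epsilon^{-2}$ bits to estimate a correlation to accuracy $\epsilon$. Woodruff and Zhang [8] show that $n$ parties and a coordinator need order $n\epsilon^{-2}$ bits, up to logarithmic factors, to estimate the Euclidean norm of a sum. Jayaram and Woodruff [9] give per-link upper bounds on undirected graphs, and Chattopadhyay et al. [10] prove topology-dependent lower bounds for other functions. An extra logarithm is known to be necessary for modular addition [11] and for the memory of streaming moment estimation [12]. The recent preprint [13] also studies distributed norm estimation. We have not compared our bounds with it, and we claim no priority for norm estimation in the coordinator model.

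To our knowledge, the communication cost of confidence intervals in MARL has not been determined before. We determine it up to a constant that depends only on the confidence level, for a fixed network and $T\to\infty$.

- (*i*) Under Assumptions 1 and 2 below, for $B\to\infty$ and $B\le T$, the relative excess width is at least of order $1/(\Gamma B)$ (Theorem 1). The bound applies to any inference procedure attached to PP-DTD whose messages fit this budget. Its main feature is the factor $\log p$ in $\Gamma$, which no single cut reveals.
- (*ii*) For $\ln^3T\le B\le T^{1/6}$, this order is attained on every network with $\Gamma>0$ (Theorem 2). In this range, excess width $\varepsilon$ costs $\Theta(\varepsilon^{-1}\log n)$ bits per link on a directed ring with equal budgets. With the best allocation of budgets, it costs $\Theta(\varepsilon^{-1}n\log n)$ bits in total on any strongly connected network. The point estimate needs only $\mathcal O(\log T)$ bits per link.

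Section II states the problem and the algorithm. Section III proves the two bounds, and Section IV evaluates them on examples.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $I(\cdot\,;\cdot)$ is mutual information in nats. The confidence level $1-\alpha\in(0,1)$ is fixed. We put $\chi(w)=\mathbb P(|N(0,1)|\le zw)$, with $z$ chosen so that $\chi(1)=1-\alpha$. An *in-forest* is a spanning subgraph whose components are trees directed towards their roots. In Section III, constants in $\mathcal O(\cdot)$ may depend on the network, $\alpha$, the discount factor and the constants of Assumption 1. A *universal* constant depends on none of these.

## II. Problem formulation and algorithm

We use the multi-agent Markov decision process (MDP) of [1]. It has finite state and action sets, $n\ge2$ agents with fixed policies, and discount factor $\gamma\in(0,1)$. Each reward is a function of the state, the joint action and the next state. The transitions $(s_t,s_t')$, $1\le t\le T$, are either independent draws from the stationary law or consecutive steps of a stationary trajectory. Agent $i$ sees the transitions, its own actions and its own rewards $r_t^i$.

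For a feature map $\phi$, define
$$\phi_t=\phi(s_t),\qquad A_t=\phi_t(\phi_t-\gamma\phi(s_t'))^\top,\qquad A=\mathbb EA_t,\qquad \bar r_t=\frac1n\sum_ir_t^i .$$
The projected Bellman equation has the solution $\theta^*=A^{-1}\mathbb E[\bar r_t\phi_t]$. The target is $\vartheta=\phi_\circ^\top\theta^*$, where $\phi_\circ$ is the feature vector of a designated state. Put
$$\psi_t=\phi_\circ^\top A^{-1}(\bar r_t\phi_t-A_t\theta^*),\qquad \sigma^2=\lim_{T\to\infty}\frac1T\operatorname{Var}\sum_{t\le T}\psi_t .$$
A single agent who saw all rewards and knew $\sigma$ would report an asymptotic interval of half-width $z\sigma/\sqrt T$. This is our benchmark.

A *protocol* is a schedule of one-bit transmissions along the links of a directed graph $\mathcal G$, fixed in advance. Each bit is an arbitrary measurable function of the sender's data, the bits it has received, and public randomness. There is no limit on rounds, memory or computation, and agents may collect all samples first. The reward functions and the transition kernel are unknown. At the end, each agent outputs an interval.

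Our algorithm uses the numbers
$$q_0=1,\qquad q_{j+1}=2^{2^j},\qquad \beta_j=2^j+2,\qquad j_*=\max\{j:q_j<n\}.$$
To *announce* a number is to truncate it to $[-T,T]$, round it to precision $T^{-10}$ and forward it to all agents.

> **Algorithm 1: Confidence interval from phase sketches**
>
> **Require:** in-forests $\mathcal B_{h,j}$ with $q_j$ roots, for $1\le h\le K$ and $0\le j\le j_*$; independent public standard Gaussian vectors $u_1,\dots,u_K,u_1',\dots,u'_{\lceil\sqrt B\rceil}$; constants $\omega,\bar\sigma,C_0$.
>
> **1.** With $\hat A=T^{-1}\sum_tA_t$, agent $i$ computes
> $$\hat\theta^i=\hat A^{-1}\frac1T\sum_tr_t^i\phi_t,\qquad \hat\vartheta^i=\frac{\phi_\circ^\top\hat\theta^i}n,\qquad \hat\psi_t^i=\frac{\phi_\circ^\top\hat A^{-1}(r_t^i\phi_t-A_t\hat\theta^i)}n .$$
> Let $l=\lceil T^{1/5}\rceil$. The vector $x^i$ lists the sums of $\hat\psi^i_t$ over $\lfloor T/l\rfloor$ consecutive batches of length $l$, divided by $\sqrt{l\lfloor T/l\rfloor}$. If $\hat A$ has a singular value below $(1-\gamma)\omega/2$, set $\hat\vartheta^i=0$ and $x^i=0$ instead.
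>
> **2.** Agent $i$ announces $\hat\vartheta^i$ and all $\langle u_h',x^i\rangle$. From the announced values, everyone forms $\check\vartheta=\sum_i\hat\vartheta^i$ and the root mean square $\check\sigma$ of the numbers $\sum_i\langle u_h',x^i\rangle$. If $\check\sigma=0$, it is replaced by $1$.
>
> **3.** For each $h\le K$, agent $i$ starts as the holder of the phase $\langle u_h,x^i\rangle/\check\sigma$ modulo $2\pi$. For $j=j_*,\dots,0$:
> - each holder adds a fresh public uniform phase (a dither) and rounds to the nearest multiple of $2\pi2^{-\beta_j}$;
> - the rounded phases are summed modulo $2\pi$ along $\mathcal B_{h,j}$, using $\beta_j$ bits per link;
> - the roots subtract the dithers used in their trees and become the only holders.
>
> The last holder obtains a phase $\varphi_h$.
>
> **4.** Each agent announces the sum of $\cos\varphi_h$ over the phases it obtained. Let $\bar y$ be the total divided by $K\varkappa$, with $\varkappa$ defined in (9). Everyone outputs
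> $$\check\vartheta\pm\frac z{\sqrt T}\min\Big\{\bar\sigma,\ \Big(1+\frac{C_0}K\Big)\check\sigma\,\Lambda(\bar y)\Big\},$$
> where $\Lambda(y)=\sqrt{-2\ln y}$ after clipping $y$ to $[1/2,3/4]$.

**Step 1** is least-squares TD [14] with batch means. Since $A_t$ is common to all agents, the centralized estimate of $\sigma$ is exactly $\|\sum_ix^i\|$. **Step 2** finds the scale of this norm by random projections, as in [15]. **Step 3** sends only residues, following the modular summation idea of Körner and Marton [16]. Its precision decreases with the number of holders, so a link that separates only a few groups need not pay $\log n$ bits per sketch. **Step 4** uses the log-cosine estimator of Kane et al. [17].

## III. Communication analysis

We begin with the assumptions, the two quantities to be compared, and three known results.

**Assumption 1 (instances).** Fix $d\ge1$, $\omega\in(0,1]$ and an integer $t_{\rm mix}\ge1$. Rewards lie in $[0,1]$. Features have dimension at most $d$ and norm at most $1$, and $\mathbb E\phi_t\phi_t^\top\succeq\omega I$. From any state, the chain is within total variation $1/4$ of stationarity after $t_{\rm mix}$ steps. Finally, $\sigma\ge1/\ln T$. We denote this class of instances by $\mathcal M_T$.

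**Assumption 2 (network).** The graph $\mathcal G$ is strongly connected. Link $e$ carries at most $c_eB+B^{7/8}$ bits in total. The graph and the numbers $c_e\ge0$ are fixed, and $B=B(T)$.

The lower-order term $B^{7/8}$ leaves room for announcements.

**Definition 1.** A protocol is *valid* if every agent's interval contains $\vartheta$ with probability at least $1-\alpha$ on every instance in $\mathcal M_T$. Let $H^i$ be the half-width of agent $i$. The optimal *excess width* is
$$\varepsilon_T=\inf_{\text{valid protocols}}\ \sup_{\mathcal M_T}\ \max_i\ \frac{\mathbb EH^i}{z\sigma/\sqrt T}-1 .$$

**Definition 2.** Let $c(S)$ be the sum of $c_e$ over the links leaving $S$. Define
$$\Gamma=\min\frac{c(S_1)+\dots+c(S_p)}{p\lfloor\log_2p\rfloor},$$
where the minimum is over $p\ge2$ and disjoint nonempty sets of agents $S_1,\dots,S_p$. The sets need not cover all agents.

**Lemma 1 (known results).**

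(*i*) (van Trees inequality [18].) *Let $\eta$ have density $\delta^{-1}\cos^2(\pi\eta/2\delta)$ on $[-\delta,\delta]$. Suppose an observation takes finitely many values, with probabilities that are positive and smooth in $\eta$, and has Fisher information at most $F$. Then every estimator satisfies $\mathbb E(\hat\eta-\eta)^2\ge(F+\pi^2/\delta^2)^{-1}$.*

(*ii*) (Heyde and Brown [19].) *If $d_t$ are martingale differences with $\sum_t\mathbb Ed_t^2=1$, the Kolmogorov distance from $\sum_td_t$ to $N(0,1)$ is at most a universal constant times*
$$\Big(\sum_t\mathbb Ed_t^4+\operatorname{Var}\sum_t\mathbb E[d_t^2\mid\text{past}]\Big)^{1/5}.$$

(*iii*) (Bérczi and Frank [20, Theorem 23]; also [21, Corollary 1.9], with links reversed.) *Let $1\le n_1,\dots,n_k\le n$. A directed multigraph on $n$ vertices has link-disjoint in-forests with $n_1,\dots,n_k$ roots if and only if, for all disjoint nonempty sets $S_1,\dots,S_p$,*
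$$\sum_i\#\{\text{links leaving }S_i\}\ge\sum_h(p-n_h)^+ .$$

### A. Lower bound for all protocols

The proof has three steps.

- (*i*) Bound the Fisher information of a two-party transcript by its sensitivity to the inputs at one noise scale (Lemma 2).
- (*ii*) Show that a group of $m$ parties pays for this sensitivity at $\lfloor\log_22m\rfloor$ disjoint noise scales (Lemma 3).
- (*iii*) Show that a short valid interval estimates the variance (Theorem 1).

In this subsection $s$ denotes a continuous time. Let $\nu$ be the standard Gaussian measure on $\mathbb R^T$. Let $Z_s$ be the stationary Ornstein–Uhlenbeck process, with generator $\mathcal L=\Delta-x\cdot\nabla$ and semigroup $P_s$. Then $U=Z_0$ and $V=Z_\tau$ have correlation $e^{-\tau}$.

Consider finitely many pairs of measurable functions $f_\xi,g_\xi\le1$, bounded below by a positive constant, such that
$$\sum_\xi f_\xi(x)g_\xi(y)=1\quad\text{for all }x,y.\tag{1}$$
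Given the process, let $\Pi=\xi$ with probability $f_\xi(U)g_\xi(V)$. Define
$$p_\xi(\tau)=\int g_\xi P_\tau f_\xi\,d\nu,\qquad \mathcal F(\tau)=\sum_\xi\frac{p_\xi'(\tau)^2}{p_\xi(\tau)},$$
$$a_s=\nabla\ln P_sf_\Pi(Z_s),\qquad b_s=\nabla\ln P_{\tau-s}g_\Pi(Z_s).$$

The next computation rescales time in a Schrödinger bridge (see [22]). Sağlam [23] used a related near log-convexity of discrete heat flow to prove communication lower bounds.

**Lemma 2.** *For $0<s_0<\tau/2$,*
$$\int_0^\tau\mathbb E\|a_s\|^2ds=I(\Pi;U\mid V),\tag{2}$$
$$\mathcal F(\tau)\le\frac1{2(\tau-2s_0)^2}\int_{s_0}^{\tau-s_0}\mathbb E\big[\|a_s\|^2+\|b_s\|^2\big]ds .\tag{3}$$

*Proof.* Fix $\xi$ and put $F=P_sf_\xi$, $G=P_{\tau-s}g_\xi$, $a=\nabla\ln F$ and $b=\nabla\ln G$. Write $\langle h\rangle=\int hFG\,d\nu$, which equals $\mathbb E[h(Z_s)\mathbf 1_{\Pi=\xi}]$. For $0<s<\tau$, the functions $F$ and $G$ are bounded below and have bounded derivatives. Integration by parts gives
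$$\int h\,\partial_s(FG)\,d\nu=\int h\,(G\mathcal LF-F\mathcal LG)\,d\nu=-\langle\nabla h\cdot(a-b)\rangle .$$
For $\lambda>0$ let $\tilde F=P_{s_0+\lambda(s-s_0)}f_\xi$ and $\tilde a=\nabla\ln\tilde F$. Since $\partial_s\tilde F=\lambda\mathcal L\tilde F$, another integration by parts gives $\langle\partial_s\ln\tilde F\rangle=-\lambda\langle(a+b-\tilde a)\cdot\tilde a\rangle$. Hence
$$\frac d{ds}\langle\ln\tilde F\rangle=\big\langle\lambda\|\tilde a\|^2-\tilde a\cdot\big((\lambda+1)a+(\lambda-1)b\big)\big\rangle .\tag{4}$$

For $\lambda=1$ this reads $\frac d{ds}\langle\ln F\rangle=-\langle\|a\|^2\rangle$ on $(0,\tau)$. The function $\langle\ln F\rangle$ is continuous on $[0,\tau]$, by continuity of $P_s$ in $L^2(\nu)$. Integrating and summing over $\xi$ shows that the left side of (2) is $\mathbb E\ln[f_\Pi(U)/P_\tau f_\Pi(V)]$. This equals $I(\Pi;U\mid V)$, because $\mathbb P(\Pi=\xi\mid V)=g_\xi(V)P_\tau f_\xi(V)$.

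For general $\lambda$, completing the square in $\tilde a$ in (4) yields, on $[s_0,\tau-s_0]$,
$$\frac d{ds}\Big\langle\ln\frac F{\tilde F}\Big\rangle\le\frac{(\lambda-1)^2}{4\lambda}\big\langle\|a\|^2+\|b\|^2\big\rangle+\frac{\lambda^2-1}{2\lambda}\int\nabla F\cdot\nabla G\,d\nu .$$
The last term vanishes when summed over $\xi$. To see this, apply the two semigroups to (1) and differentiate once in $x$ and once in $y$.

At $s=s_0$ we have $F=\tilde F$. At $s=\tau-s_0$, Jensen's inequality gives
$$\Big\langle\ln\frac F{\tilde F}\Big\rangle\ge p_\xi(\tau)\ln\frac{p_\xi(\tau)}{p_\xi(\tau')},\qquad \tau'=\tau+(\lambda-1)(\tau-2s_0).$$
Therefore
$$\sum_\xi p_\xi(\tau)\ln\frac{p_\xi(\tau)}{p_\xi(\tau')}\le\frac{(\lambda-1)^2}{4\lambda}\int_{s_0}^{\tau-s_0}\mathbb E\big[\|a_s\|^2+\|b_s\|^2\big]ds .$$
The left side is $\frac12\mathcal F(\tau)(\tau'-\tau)^2+o((\lambda-1)^2)$. Dividing by $(\lambda-1)^2$ and letting $\lambda\to1$ gives (3). ∎

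Now take $2m$ parties with jointly Gaussian inputs $X_1,\dots,X_{2m}\in\mathbb R^T$. Within each half, the inputs are independent and standard. Across the halves,
$$\operatorname{Cov}(X_i,X_j)=-\frac{e^{-\tau}}mI\qquad(i\le m<j).\tag{5}$$
The vectors $U=m^{-1/2}\sum_{i\le m}X_i$ and $V=-m^{-1/2}\sum_{i>m}X_i$ have correlation $e^{-\tau}$. The pair $(U,V)$, the deviations of the first half from its mean, and the deviations of the second half from its mean are mutually independent.

**Lemma 3.** *Suppose the parties write $N$ bits on a common board in a fixed order. Each bit is a function of the writer's input and the board, flipped independently with probability $\epsilon\in(0,1/2)$. Then the Fisher information about $\tau$ in the final board $\Pi$ satisfies*
$$\tau^2\mathcal F(\tau)\le(9\ln2+\Delta)\,\frac N{2m\lfloor\log_22m\rfloor},$$
*where $\Delta$ depends only on $m$ and $\tau$, and tends to $0$ as $\tau\to0$.*

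*Proof.* Grouping the bits by writer gives $\mathbb P(\Pi=\xi\mid X)=\prod_if_{i,\xi}(X_i)$, with $\epsilon^N\le f_{i,\xi}\le1$. Integrating out the deviations in each half gives functions $f_\xi(U)$ and $g_\xi(V)$. They satisfy (1) and do not depend on $\tau$, so Lemma 2 applies.

*One party.* Fix $i\le m$. We have
$$\sqrt m\,e^\tau V-\sum_{j\le m,\ j\ne i}X_j=X_i+\sqrt{m(e^{2\tau}-1)}\,E,$$
where $E$ is standard Gaussian and independent of $X_1,\dots,X_m$. Normalize this vector to a standard Gaussian $V_i$. Its correlation with $X_i$ is $e^{-\tau_*}$, where $e^{2\tau_*}-1=m(e^{2\tau}-1)$. The other inputs $X_{-i}$ are equivalent to $V_i$ together with variables independent of $(X_i,V_i)$.

For $0<\zeta<\tau_*$, let $Y_i$ be the point at time $\zeta$ on an Ornstein–Uhlenbeck bridge from $X_i$ to $V_i$. The joint Gaussian law of $(Y_i,X)$ is determined by two properties: $Y_i$ is standard, and $X_i-e^{-\zeta}Y_i$ is independent of $(Y_i,X_{-i})$. Put
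$$a^i=\nabla\ln P_\zeta f_{i,\Pi}(Y_i),\qquad \mathcal J_i(\zeta)=\mathbb E\|a^i\|^2 .$$
If party $i$ writes $N_i$ bits, then (2) applied to $(X_i,V_i)$ gives
$$\int_0^{\tau_*}\mathcal J_i(\zeta)\,d\zeta=I(\Pi;X_i\mid V_i)\le I(\Pi;X_i\mid X_{-i})\le N_i\ln2 .\tag{6}$$
The first inequality holds because the added variables are independent of $(X_i,V_i)$. The second is the chain rule, in which the bits of the other parties contribute zero.

*A subgroup.* We adapt the score projection from the proof of the Stam–Blachman inequality [24]. Fix $s\in(0,\tau)$ and a set $D\subseteq\{1,\dots,m\}$ of size $k\ge1$. Define $\zeta$ and $w$ by
$$e^{2\zeta}-1=\frac mk(e^{2s}-1),\qquad w=\frac{e^{\zeta-s}}{\sqrt m}.$$
Then $\zeta<\tau_*$ and $d\zeta/ds=1/(kw^2)$.

Generate the inputs as follows. Take independent standard Gaussian vectors $Y_1,\dots,Y_m$. For $i\in D$, let $X_i$ be $e^{-\zeta}Y_i$ plus fresh noise of variance $1-e^{-2\zeta}$. For the other $i\le m$, let $X_i=Y_i$. Put
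$$Z=w\sum_{i\in D}Y_i+\frac{e^{-s}}{\sqrt m}\sum_{i\le m,\ i\notin D}Y_i .$$
By the choice of $\zeta$, the vector $Z$ is standard. Also $\operatorname{Cov}(Z,X_i)=e^{-s}m^{-1/2}I$ for every $i\le m$. Obtain $V$ by running the process from $Z$ for time $\tau-s$, and add fresh deviations to obtain the second half. Then $(X,Z)$ has the law of $(X,Z_s)$. For $i\in D$, the vector $Y_i$ has the two properties above.

Define
$$\Theta_\xi(Y)=\prod_{i\in D}P_\zeta f_{i,\xi}(Y_i)\prod_{i\le m,\ i\notin D}f_{i,\xi}(Y_i),\qquad F=P_sf_\xi .$$
Then $F(Z)=\mathbb E[\Theta_\xi\mid Z]$. Given $Z$, conditioning on $\Pi=\xi$ multiplies the law of $Y$ by $\Theta_\xi/F(Z)$. For $i\in D$ and a smooth compactly supported function $h$, Gaussian integration by parts in $Y_i$ and then in $Z$ gives
$$\mathbb E[h(Z)\nabla_i\Theta_\xi]=\mathbb E\big[\Theta_\xi\,(Y_ih(Z)-w\nabla h(Z))\big]=\mathbb E\big[h(Z)\big(\Theta_\xi\,(Y_i-wZ)+w\nabla F(Z)\big)\big].$$
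Since $h$ is arbitrary, $\mathbb E[a^i\mid Z,\Pi]=\mathbb E[Y_i-wZ\mid Z,\Pi]+wa_s$. Summing over $D$,
$$kw\,a_s=\mathbb E\Big[\sum_{i\in D}a^i-R\ \Big|\ Z,\Pi\Big],\qquad R=\sum_{i\in D}(Y_i-wZ).\tag{7}$$

The scores $a^i$, $i\in D$, are orthogonal in $L^2$. Indeed, $\sum_\xi\Theta_\xi(Y)\prod_{j>m}f_{j,\xi}(X_j)=1$ identically. Differentiating in $Y_i$ and $Y_{i'}$ for $i\ne i'$ gives $\mathbb E[a^i\cdot a^{i'}\mid Y,X_{m+1},\dots,X_{2m}]=0$.

The vector $R$ is centered Gaussian, independent of $Z$, and has covariance at most $kI$. A law with mean $y$ has relative entropy at least $\|y\|^2/(2k)$ from such a Gaussian. Hence
$$\mathbb E\big\|\mathbb E[R\mid Z,\Pi]\big\|^2\le2k\,I(R;\Pi\mid Z)\le2kN\ln2 .$$
Choose $D$ to consist of the $k$ indices with the smallest $\mathcal J_i(\zeta)$, and let $\bar{\mathcal J}=m^{-1}\sum_{i\le m}\mathcal J_i$. The triangle inequality in (7) gives
$$\mathbb E\|a_s\|^2\le\Big(\sqrt{\bar{\mathcal J}(\zeta)}+\sqrt{2N\ln2}\Big)^2\,\frac{d\zeta}{ds}.\tag{8}$$

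*Summing over scales.* Choose $s_0\in(0,\tau/2)$ with $e^{2(\tau-s_0)}-1=2(e^{2s_0}-1)$. Then $s_0/\tau\to1/3$ as $\tau\to0$. As $s$ runs over $[s_0,\tau-s_0]$, the quantity $e^{2\zeta}-1$ runs over $\frac mk(e^{2s_0}-1)\cdot[1,2]$. These ranges have disjoint interiors for the $\lfloor\log_22m\rfloor$ values $k=1,2,4,\dots$ not exceeding $m$.

Integrate (8), sum over these $k$, and use Minkowski's inequality and (6):
$$\lfloor\log_22m\rfloor\int_{s_0}^{\tau-s_0}\mathbb E\|a_s\|^2ds\le\ln2\,\bigg(\Big(\frac1m\sum_{i\le m}N_i\Big)^{1/2}+(2\tau_*N)^{1/2}\bigg)^2 .$$
By symmetry the same bound holds for $b_s$, with the sum over $i>m$. The two right sides add up to at most $(N\ln2/m)(1+2\sqrt{m\tau_*})^2$. Since $\tau_*\to0$ and $\tau/(\tau-2s_0)\to3$, the claim follows from (3). ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\Gamma>0$, $B\to\infty$ and $B\le T$. Under either sampling model,*
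$$\liminf_{T\to\infty}B\,\varepsilon_T\ge\frac{z^2}{50\,\Gamma}.$$

*Proof.* Take a valid protocol with excess width $\varepsilon$. We may assume $\varepsilon\le1$. Let $S_1,\dots,S_p$ attain $\Gamma$, and put $m=\lfloor p/2\rfloor$. If $p$ is odd, discard a set with the largest $c(S_i)$. Since $\lfloor\log_22m\rfloor=\lfloor\log_2p\rfloor$, the remaining sets satisfy
$$\sum_{i\le2m}c(S_i)\le2m\lfloor\log_22m\rfloor\,\Gamma .$$
Pick one *active* agent in each of them.

*A Gaussian model.* Use a single state with $\phi=1$, so that the two sampling models coincide. Draw $\mu\sim N(0,1)$. Independently, draw $\eta$ from the density of Lemma 1(*i*) with $\delta=B^{-1/4}$. Put $\tau=e^\eta(\ln T)^{-1/2}$ and $L=(\ln T)^{-2/3}$.

The active agent of $S_i$ receives the rewards $\frac12+L(\mu+X_{i,t})$, with $X$ as in (5). Every other agent receives $\frac12$. The value and the standard deviation are
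$$\vartheta_\mu=\frac1{2(1-\gamma)}+\kappa\mu,\qquad \sigma_\eta=\kappa\sqrt{v_\eta},\qquad\text{where }\ \kappa=\frac{2mL}{n(1-\gamma)},\quad v_\eta=\frac{1-e^{-\tau}}{2m}.$$
In particular, $\sigma_\eta$ is of order $(\ln T)^{-11/12}$.

*Realization by finite MDPs.* Let one agent choose uniformly among $T^{20}$ actions, and give each other agent one action. Given $(\mu,\eta)$, fill the reward table with $T^{20}$ independent draws of the one-step reward vector. With probability $1-\mathcal O(T^{-10})$, both of the following hold:

- all entries lie in $[0,1]$, since each fails to do so with probability at most $2e^{-1/(16L^2)}$;
- the table's $\vartheta$ and $\sigma^2$ are within $T^{-5}$ of $\vartheta_\mu$ and $\sigma_\eta^2$, by Chebyshev's inequality.

For large $T$, such a table belongs to $\mathcal M_T$. The $T$ sampled actions are distinct except with probability $T^{-18}$. When they are distinct, the rewards follow the Gaussian model and are independent of the actions. The actions can therefore be treated as public randomness.

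Run the protocol on the Gaussian model, with each agent clipping its rewards to $[0,1]$. Take the interval of the active agent of $S_1$, project it onto $[0,1/(1-\gamma)]$, and widen it by $T^{-5}$ on each side. The result covers $\vartheta_\mu$ with probability at least $1-\alpha-\mathcal O(T^{-10})$. Its half-width $H$ is bounded, so the exceptional events are negligible and
$$\mathbb E\big[H\sqrt T/(z\sigma_\eta)\big]\le1+\varepsilon+\mathcal O(T^{-2}).$$

*The width estimates $\eta$.* Given $\eta$, all Gaussian rewards and the public randomness, $\vartheta_\mu$ is Gaussian with variance $\sigma_\eta^2/(T+v_\eta)$. Put $h(\eta)=z\sigma_\eta/\sqrt{T+v_\eta}$ and $W=H/h(\eta)$. The conditional coverage is at most $\chi(W)$. Since $v_\eta/T=o(1/B)$,
$$\mathbb E\chi(W)\ge\chi(1)-o(1/B),\qquad \mathbb EW\le1+\varepsilon+o(1/B).$$
Thus $\mathbb E\Psi(W)\le\varepsilon+o(1/B)$, where
$$\Psi(w)=w-1-\frac{\chi(w)-\chi(1)}{\chi'(1)} .$$
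The function $\Psi$ is convex on $[0,\infty)$, with $\Psi(1)=\Psi'(1)=0$ and $\Psi''(1)=z^2$. Moreover $(\ln h)'\to1/2$ uniformly on $[-\delta,\delta]$.

Clip $H$ to $[h(-\delta),h(\delta)]$ and write the result as $h(\hat\eta)$. Clipping moves $W$ towards $1$, so it does not increase $\Psi(W)$. As $\delta\to0$, Taylor's formula gives
$$\frac{z^2-o(1)}8\,\mathbb E(\hat\eta-\eta)^2\le\varepsilon+o(1/B).$$

*Reduction to Lemma 3.* Condition on the public randomness. Party $i$ simulates the agents in $S_i$, and writes on the board every bit sent along a link leaving $S_i$. Agents outside these sets have constant rewards, so everyone can compute their messages from the board. At the end, party 1 writes $\hat\eta$ to precision $1/B$. The number of bits written is
$$N\le2m\lfloor\log_22m\rfloor\,\Gamma B+o(B).$$

Flip each bit with probability $\epsilon$. By Lemma 3, the Fisher information about $\eta$, which is $\tau^2\mathcal F(\tau)$, is at most $(9\ln2+o(1))\Gamma B$. This bound is uniform in $\epsilon$ and in the public randomness. Apply Lemma 1(*i*), let $\epsilon\to0$, and average over the public randomness. Since $\pi^2/\delta^2=o(B)$ and the rounding error is $o(B^{-1/2})$,
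$$\mathbb E(\hat\eta-\eta)^2\ge\frac{1-o(1)}{9\ln2\cdot\Gamma B}.$$
Hence $\varepsilon\ge(z^2-o(1))/(72\ln2\cdot\Gamma B)$, and $72\ln2<50$. ∎

Theorem 1 needs no slow mixing, approximation error or long horizon, since its instances have one state. The difficulty comes from private rewards that nearly cancel in the team average. PP-DTD with messages of fixed word length falls in the case $B=T$.

### B. Upper bound under i.i.d. and Markovian sampling

We first reduce inference to estimating a norm (Lemma 4), and then construct the in-forests (Lemma 5).

**Lemma 4.** *Let $\hat\vartheta=\sum_i\hat\vartheta^i$ and $\hat\sigma=\|\sum_ix^i\|$. There is $\rho_T=\mathcal O(T^{-1/5}\ln^2T)$ such that, on every instance in $\mathcal M_T$ and for all $w\ge0$,*
$$\mathbb P\big(|\hat\sigma/\sigma-1|>\rho_T\big)\le\rho_T,\qquad \Big|\mathbb P\big(\sqrt T|\hat\vartheta-\vartheta|\le z\sigma w\big)-\chi(w)\Big|\le\rho_T .$$

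*Proof.* Stationarity and the Cauchy–Schwarz inequality give $y^\top Ay\ge(1-\gamma)\omega\|y\|^2$. So $A^{-1}$, $\theta^*$ and $\psi_t$ are uniformly bounded. In both sampling models, the triples (state, joint action, next state) form a stationary Markov chain. It mixes geometrically in total variation, uniformly over $\mathcal M_T$. In particular, time averages of bounded functions have variance $\mathcal O(1/T)$, and $\sigma=\mathcal O(1)$.

Let $\bar g=T^{-1}\sum_t(\bar r_t\phi_t-A_t\theta^*)$. Outside an event of probability $\mathcal O(T^{-1/5})$, both $\|\bar g\|$ and $\|\hat A-A\|$ are at most $T^{-2/5}$. The average $\hat\theta$ of the $\hat\theta^i$ then satisfies
$$\hat\theta-\theta^*=\hat A^{-1}\bar g,\qquad \sum_i\hat\psi_t^i=\phi_\circ^\top\hat A^{-1}(\bar r_t\phi_t-A_t\hat\theta).$$
Consequently,
$$\hat\vartheta-\vartheta=\frac1T\sum_t\psi_t+\mathcal O(T^{-4/5}),\qquad \max_t\Big|\sum_i\hat\psi_t^i-\psi_t\Big|=\mathcal O(T^{-2/5}).$$

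Let $\tilde\sigma$ be the batch statistic formed from $\psi_t$. By the triangle inequality, $|\hat\sigma-\tilde\sigma|=\mathcal O(\sqrt l\,T^{-2/5})=\mathcal O(T^{-3/10})$. The square $\tilde\sigma^2$ is an average of $\lfloor T/l\rfloor$ nonnegative terms. Each is $\mathcal O(l)$ and has mean $\sigma^2+\mathcal O(1/l)$, so each has variance $\mathcal O(l)$. Covariances of nonadjacent batches decay geometrically in the gap between them. Hence $\operatorname{Var}\tilde\sigma^2=\mathcal O(l^2/T)=\mathcal O(T^{-3/5})$. Chebyshev's inequality at level $T^{-1/5}$ and $\sigma\ge1/\ln T$ give the first claim.

By geometric mixing, the Poisson equation for $\psi_t$ has a uniformly bounded solution. So $\sum_t\psi_t$ differs by $\mathcal O(1)$ from a sum of bounded stationary martingale differences of variance $\sigma^2$. Their conditional variances are bounded functions of the chain. After division by $\sigma\sqrt T$, both terms in Lemma 1(*ii*) are $\mathcal O(1/(T\sigma^4))$. Together with the expansion of $\hat\vartheta-\vartheta$, this proves the second claim. ∎

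**Lemma 5.** *Let $\Gamma>0$ and $K=\lfloor\Gamma B/13\rfloor$. For large $B$, the in-forests $\mathcal B_{h,j}$ can be chosen so that Step 3 sends at most $c_eB$ bits on each link $e$.*

*Proof.* Let $2\le p\le n$, and let $j'$ be the largest index with $q_{j'}<p$. If $j'\ge1$, then $2^{j'-1}\le\lfloor\log_2p\rfloor$. Since $\beta_j\le3\cdot2^j$, in all cases
$$\sum_{j\le j_*}\beta_j(p-q_j)^+\le3p\,(2^{j'+1}-1)\le12\,p\lfloor\log_2p\rfloor .$$
For $p=1$ the left side is zero.

Replace link $e$ by $\lfloor c_eB\rfloor$ parallel copies, and put $K'=\lfloor2\Gamma B/25\rfloor$. For any $p\ge2$ disjoint nonempty sets, at least $\Gamma Bp\lfloor\log_2p\rfloor-n^2$ copies leave them. For large $B$, this is at least $12K'p\lfloor\log_2p\rfloor$. Lemma 1(*iii*) therefore gives a link-disjoint family that contains $K'\beta_j$ in-forests with $q_j$ roots, for every $j\le j_*$.

For each $j$, group these forests into bundles of $\beta_j$ that coincide as subgraphs of $\mathcal G$. The fixed graph $\mathcal G$ has $\mathcal O(1)$ distinct in-forests, so we obtain $K'-\mathcal O(1)\ge K$ bundles. Each bundle can carry $\beta_j$ bits on every link of its forest. ∎

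**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\Gamma>0$ and $\ln^3T\le B\le T^{1/6}$. Under either sampling model, Algorithm 1 with suitable $\bar\sigma$ and $C_0$ is valid for large $T$, and*
$$\limsup_{T\to\infty}B\,\varepsilon_T\le\frac{C(1+z^2)}\Gamma$$
*for a universal constant $C$.*

*Proof.* Use the forests of Lemma 5. Let $\bar\sigma$ be twice a uniform upper bound on $\sigma$, and take $\rho_T\ge T^{-1/5}$ in Lemma 4. Announcements use $\mathcal O(\sqrt B\ln T)=\mathcal O(B^{5/6})$ bits per link, so the budget is respected.

*Rounding in Step 3.* Because of its dither, each rounding error at level $j$ is uniform on $[-\pi2^{-\beta_j},\pi2^{-\beta_j}]$ and independent of everything before it. Level $j$ has $\min\{n,q_{j+1}\}$ holders, and $2^{\beta_j}=4q_{j+1}$. So the total error $e_h$ has a known symmetric law, with
$$\mathbb Ee_h^2\le\frac{\pi^2}{48}\sum_{j\ge0}\frac1{q_{j+1}}<\frac14,\qquad \varkappa:=\mathbb E\cos e_h\ge\frac78 .\tag{9}$$

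*Exact announcements.* Suppose first that announcements are exact, and put $\varrho=\hat\sigma/\check\sigma$. Then $1/\varrho$ is the root mean square of $\lceil\sqrt B\rceil$ independent standard normal variables, and
$$\varphi_h=\varrho G_h+e_h\pmod{2\pi},\qquad G_h\sim N(0,1).$$
The variables $\varrho$, $G_h$ and $e_h$ are independent of each other and of the data. When $\hat\sigma=0$, we define $\varrho$ and $G_h$ by projecting onto a fixed unit vector instead.

The event $\varrho\in[0.9,1.1]$ fails with probability $e^{-\Omega(\sqrt B)}=\mathcal O(1/T)$. Given such a $\varrho$, the number $\bar y$ is an average of $K$ independent variables bounded by $8/7$. Its mean is $y_0=e^{-\varrho^2/2}\in[0.54,0.67]$, and $\Lambda(y_0)=\varrho$. The function $\Lambda$ is Lipschitz. It differs from its tangent at $y_0$ by at most a universal multiple of $(y-y_0)^2$.

Define $W_0=\Lambda(\bar y)/\varrho$ on this event, and $W_0=1$ otherwise. Then $W_0$ is bounded and independent of the data. For a universal $C_1$,
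$$|\mathbb EW_0-1|\le\frac{C_1}K,\qquad \mathbb E(W_0-1)^2\le\frac{C_1}K,\qquad \mathbb E|W_0-1|^3=\mathcal O(K^{-3/2}).$$
Set $C_0=2C_1(1+z^2)$ and $W=(1+C_0/K)W_0$.

*Actual announcements.* Outside an event of probability $\mathcal O(\rho_T)$, we have $|\hat\sigma/\sigma-1|\le\rho_T$, $\varrho\in[0.9,1.1]$ and $\max_h|G_h|\le T$, and no announcement is truncated. Rounding then changes $\varrho$ by $\mathcal O(T^{-10}\ln T)$, and changes $\check\vartheta$ by $\mathcal O(T^{-10})$. The joint law of the $e_h$ is unaffected, so we may use the same $e_h$ in both versions. Thus $\bar y$ changes by $\mathcal O(T^{-8})$. The cap $\bar\sigma$ is inactive, since $\Lambda\le1.2$. The half-width is therefore
$$H=\frac{z\sigma}{\sqrt T}\big(W+\mathcal O(\rho_T)\big).$$

By Lemma 4 and the independence of $W$ from the data, the coverage is at least $\mathbb E\chi(W)-\mathcal O(\rho_T)$. Since $\chi''(1)=-z^2\chi'(1)$, Taylor's formula gives
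$$\mathbb E\chi(W)\ge1-\alpha+\frac{\chi'(1)}K\Big(C_0-C_1-\frac{z^2C_1}2\Big)-\mathcal O(K^{-3/2}).$$
The bracket is positive, and $B\le T^{1/6}$ implies $\rho_T\ln T=o(1/K)$. So the protocol is valid for large $T$.

On the exceptional event, the cap gives $H\sqrt T/(z\sigma)\le\bar\sigma\ln T$. The excess width is thus at most
$$\mathbb EW-1+\mathcal O(\rho_T\ln T)\le\frac{C_0+C_1+o(1)}K .$$
Substituting $K=\lfloor\Gamma B/13\rfloor$ completes the proof. ∎

For $\ln^3T\le B\le T^{1/6}$, Theorems 1 and 2 give $\varepsilon_T=\Theta(1/(\Gamma B))$. The constants do not depend on the graph, the link budgets, the number of agents, the discount factor, the features or the mixing time. These parameters affect only how large $T$ must be.

## IV. Examples

In place of simulations, we evaluate $\Gamma$ in four cases. Throughout, $\ln^3T\le B\le T^{1/6}$.

**Which links need bandwidth.** We have $\Gamma=0$ exactly when two disjoint nonempty sets have no outgoing link with $c_e>0$. Hence $\Gamma>0$ if and only if the links with $c_e>0$ contain a spanning tree directed towards a root. This is the spanning-tree condition that [1] places on the graph of its column-stochastic (push) matrix. The remaining links need only $o(B)$ bits. If the condition fails, raising every $c_e$ slightly and applying Theorem 1 shows that $B\varepsilon_T\to\infty$.

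**Directed ring.** Let $c_e=1$. Every proper nonempty set has an outgoing link, and a singleton has exactly one. So $\Gamma=1/\lfloor\log_2n\rfloor$, and $\varepsilon_T=\Theta(\log n/B)$.

**Two clusters.** For even $n\ge16$, join two complete digraphs of size $n/2$ by one link in each direction, with all $c_e=1$. Families with $p=2$ give a ratio of at least $1$ in Definition 2, and the two clusters give equality. If $p\ge3$, at least $p-1$ of the sets split a cluster. Their outgoing budgets sum to at least $(p-1)(n/2-1)\ge p\log_2n$. So $\Gamma=1$, and $\varepsilon_T=\Theta(1/B)$. This network and the ring have the same minimum cut, but their excess widths differ by a factor of order $\log n$.

**Best allocation.** On any strongly connected graph, let $\sum_ec_e=1$, so that the total communication is $(1+o(1))B$. The singletons give $\Gamma\le1/(n\lfloor\log_2n\rfloor)$. Now put $c_e=1/(n-1)$ on a spanning tree directed towards a root. At least $p-1$ of any $p$ disjoint nonempty sets have an outgoing tree link, so $\Gamma\ge1/(2n\lfloor\log_2n\rfloor)$. The best allocation therefore has $\varepsilon_T=\Theta(n\log n/B)$.

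## V. Conclusion

We have determined how closely distributed policy evaluation can match a single-agent confidence interval. On a fixed directed network with $\Gamma>0$, under Assumptions 1 and 2 and for $\ln^3T\le B\le T^{1/6}$, the optimal worst-case excess width is of order $1/(\Gamma B)$. For $0<a<1/6$, an interval within a factor $1+T^{-a}$ of the centralized one thus needs order $T^a$ bits, while its center needs only $\mathcal O(\log T)$. We have not determined the exact constant, a matching upper bound for $B>T^{1/6}$, or the cost of confidence regions for the whole vector $\theta^*$.
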